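# Discrete Circles in Curvature-Constrained Loops

Claude

*Autonomous unpublished manuscript*

**Abstract.** By the Pestov–Ionin theorem, a simple closed curve with curvature at most 1 encloses a unit circle. We ask the corresponding question for the discrete curvature-constrained paths of Eriksson-Bique, Kirkpatrick and Polishchuk. With turn bound $2\pi/n$ ($n\ge4$) and length parameter $\ell$, their "discrete circle" is the regular $n$-gon with side $\ell$.

We show that every simple closed discrete curvature-constrained path encloses a discrete circle if and only if $n\notin\{5,7\}$. If only turns towards the interior are constrained, the statement holds if and only if $n$ is even. In particular, a simple polygon with no acute interior angle and no side shorter than 1 contains a unit square. The Pestov–Ionin theorem follows in the limit.

## 1 Introduction

A vehicle with bounded turning radius that drives around a simple loop surrounds enough room for its tightest full turn. This fact, known as the "moon in a puddle" theorem [7], is a standard tool in curvature-constrained motion planning [2].

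Eriksson-Bique, Kirkpatrick and Polishchuk [5] proposed a polygonal model of such motion, in which the tightest full turn is a regular polygon. Does every simple loop in their model enclose that polygon, at its full size? We answer this question for every turn bound that the model allows.

**Turns and lengths.** Fix an integer $n\ge4$ and a length $\ell>0$, and let $\theta=2\pi/n$. A *loop* is a simple closed polygonal path, oriented counterclockwise. Left turns count as positive. An edge is *short* if its length is less than $\ell$, and *full* otherwise.

**Definition 1.1.** A loop is *curvature-constrained* if it satisfies:

- *Turn constraints:* every turn has absolute value at most $\theta$.
- *Length constraints:* of any two adjacent edges, at least one is full.
- *Turn-over-length constraints:* the sum of the turns at the two ends of a short edge has absolute value at most $\theta$.

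It is *left-constrained* if the same holds with signed values in place of absolute values.

The first notion is that of [5], applied to closed paths. (There the third condition is imposed only on turns of equal sign; for opposite signs it is automatic.) The second notion allows arbitrarily sharp right turns.

**Circles and disks.** A *discrete circle* is a regular $n$-gon with side $\ell$, in any position, and a *discrete disk* is the closed region it bounds. A loop *encloses* a set if the set lies in the closed region bounded by the loop. We prove the following (Theorem 5.4):

- Every curvature-constrained loop encloses a discrete circle if and only if $n\notin\{5,7\}$.
- Every left-constrained loop encloses a discrete circle if and only if $n$ is even.

The size cannot be improved, since a discrete circle is itself a curvature-constrained loop.

### 1.1 Related work

The smooth theorem is due to Blaschke [3] for convex curves and to Pestov and Ionin [7] in general. Aamand, Abrahamsen and Thorup [1] extended it to Jordan curves that are touched locally from inside by a unit disk at every point. This hypothesis fails at a convex corner, so it excludes all polygons. Petrunin and Zamora Barrera [8] give a short proof of the smooth theorem, and of the fact that the osculating circle is enclosed at two points of the curve. Theorem 5.1 has a similar two-edge conclusion.

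The closest discrete result that we know is by Révész [9]. He considers *convex* bodies whose normal turns by a bounded angle over a given distance. He inscribes in them a regular $4k$-gon with four of its sides deleted, which gives Blaschke's theorem in the limit. Borisenko and Miquel [4] bound the circumradius of a convex polygon whose discrete curvature is bounded from below. Four-vertex theorems for polygons are treated in [6]. We know of no earlier result that places the extremal polygon itself inside a non-convex loop.

### 1.2 Our approach

We borrow the outline of the smooth proof [7, 8]. Place a disk against the loop. If it does not fit, it determines an arc of the loop, and a disk placed on that arc determines a smaller one. The arcs are nested because two circles meet at most twice. Two congruent regular $n$-gons can meet $2n$ times, so this step needs a replacement.

We stand a discrete disk on each full edge and record the point of the loop in the disk that is nearest to its base (Section 3). Using two facts about chords (Section 2), we compare the disks on consecutive full edges (Section 4). For even $n$ the resulting arcs are always nested. For odd $n$ there is an exceptional configuration, and for $n\ge9$ a bound on right turns makes it harmless. In the remaining cases the same configuration yields counterexamples (Section 5). Section 6 passes to the smooth limit. The two longer arguments for odd $n$ are in the appendix.

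## 2 Chords of discrete disks

In Sections 2–4 and in the appendix, a *disk* is a solid regular $n$-gon with side 1, with its sides oriented counterclockwise. Its circumradius $R$ and inradius $r$ satisfy $R\sin\frac\theta2=\frac12$ and $r=R\cos\frac\theta2$.

Write $u(\alpha)=(\cos\alpha,\sin\alpha)$. A side with direction $u(\alpha)$ has *heading* $\alpha$ and outer normal $\nu(\alpha)=u(\alpha-\pi/2)$. Note that $\langle u(\sigma),\nu(\alpha)\rangle=\sin(\alpha-\sigma)$.

Let $Q$ be a disk standing on a side $ab$ with heading 0. For odd $n$, the vertex opposite to $ab$ is the *apex*. Its height is $h=\frac12\cot\frac\theta4$, and its distance from $b$ is $D=1/(2\sin\frac\theta4)$. For $\theta\le\chi\le\pi$, let $\rho(\chi)$ be the length of the chord of $Q$ from $b$ in direction $\chi$. Put $w=\rho(\pi/2)$.

**Lemma 2.1.** *Let $\theta\le\chi\le\pi/2$. A chord that leaves a point of a side at an angle in $[\chi,\pi-\chi]$ has length at least $\rho(\chi)$. In particular $\rho(\chi)\le w$, and chords perpendicular to a side have length at least $w$.*

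*Proof.* Number the vertices $v_0=b,v_1,\dots$ counterclockwise. The angle $bv_kv_{k+1}$ equals $\pi-(k+1)\theta/2$. So the distance from $b$ increases along the boundary up to $v_{\lfloor n/2\rfloor}$, whose direction from $b$ exceeds $\pi/2$. For odd $n$, the side opposite to $b$ is at distance $h\ge w$. Since $\rho(\chi')=\rho(\pi+\theta-\chi')$, we get $\rho(\chi')\ge\rho(\chi)$ whenever $\chi\le\chi'\le\pi+\theta-\chi$.

The chords from $b$ and from $a$ at angle $\chi'\in[\chi,\pi-\chi]$ have lengths $\rho(\chi')$ and $\rho(\chi'+\theta)$. Both are at least $\rho(\chi)$. By convexity of $Q$, so are the parallel chords between them. ∎

Thus a point of $Q$ that is not vertically above $ab$ is within distance $w$ of $ab$. For even $n$ this holds for every point of $Q$, because $w=2r$.

**Lemma 2.2.** *Let $y_0y_1$ be a chord shorter than $w$, and let $y_0y^*$ be the chord perpendicular to a side containing $y_0$. The part of the disk cut off by $y_0y_1$ that does not contain $y^*$ lies within distance $|y_0y_1|$ of $y_0$.*

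*Proof.* Otherwise some point $x$ on the boundary arc of that part is farther from $y_0$ than $y_1$ is. By Lemma 2.1, so is $y^*$. On the arc from $x$ through $y_1$ to $y^*$, the distance from $y_0$ then has an interior minimum $x_0$, with value less than $w$.

The point $x_0$ is not a vertex, since at a vertex the segment to $y_0$ makes an acute angle with one of the two sides. So $x_0y_0$ is a chord perpendicular to a side, contradicting Lemma 2.1. ∎

## 3 Bases, blockers and struts

In Sections 3 and 4 and in the appendix, $P$ is a left-constrained loop with $\ell>1$. Full edges are therefore strictly longer than the sides of our disks. We remove this slack in Section 5.

We track headings along $P$ as real numbers, by adding up turns. A *link* is a subpath consisting of two consecutive full edges and the short edge between them, if there is one. Definition 1.1 gives:

> **(L)** Within a link, the heading of a later edge exceeds that of an earlier edge by at most $\theta$. If $P$ is curvature-constrained, any two headings in a link differ by at most $\theta$.

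Reflecting the plane and reversing the loop preserves our hypotheses. We call this *mirror symmetry*.

A *base* is a unit segment $e$ in the relative interior of a full edge. Let $Q$ be the disk that has $e$ as a side and lies to its left. If $Q\cap P=e$, then $P$ encloses $Q$, and we call $e$ *free*. Otherwise $e$ is *blocked*. The set $(Q\cap P)\setminus e$ is then compact, because near $e$ the loop coincides with the line of $e$.

**Definition 3.1.** The *blocker* of a blocked base $e$ is a point $z\in(Q\cap P)\setminus e$ nearest to $e$, chosen arbitrarily in case of a tie. The *strut* of $e$ is the segment $c=mz$, where $m$ is the point of $e$ nearest to $z$.

Apart from its endpoints, the strut lies strictly inside $P$. If $e=ab$ has heading 0, the direction $\psi$ of the strut lies in $[\theta,\pi-\theta]$. Moreover, $m=b$ if $\psi<\pi/2$, and $m=a$ if $\psi>\pi/2$.

**Lemma 3.2.** *The blocker of $e$ lies on neither of the two links containing $e$.*

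*Proof.* It is not on the edge containing $e$. By mirror symmetry, it suffices to consider the link that starts with this edge. If $z$ lies on it, the subpath from $m$ to $z$ and the strut form a simple counterclockwise polygon. Its turns sum to $2\pi$, the turn at $m$ is $\pi-\psi$, and the turn at $z$ is less than $\pi$. So the subpath reaches $z$ with heading greater than $\psi\ge\theta$, contradicting (L). ∎

Let $e,e'$ be blocked bases on consecutive full edges, in this order. By Lemma 3.2, their blockers $z,z'$ lie on the arc of $P$ complementary to their common link. We call the pair *crossed* if $z'$ comes strictly after $z$ on that arc.

## 4 Crossed pairs

Throughout this section, $e=ab$ and $e'=b'a'$ form a crossed pair, and primes refer to $e'$. Let $g$ and $g'$ denote the distances to $e$ and $e'$. The points $m,m',z,z'$ occur on $P$ in this order, so the struts $c,c'$ cross at an interior point $y$.

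### 4.1 Position of the two disks

Let $e$ have heading 0, and let $e'$ have heading $\tau=\theta-\delta$. By (L), $\delta\ge0$. The disk $Q'$ is obtained from $Q$ by a clockwise rotation through $\delta$ about $b$, followed by the translation $s=b'-b$. Hence the centers satisfy
$$v:=o'-o=2R\sin\tfrac\delta2\;u(\tau/2)+s.\tag{1}$$
Let $\psi\in[\theta,\pi-\theta]$ and $\psi'\in[\tau+\theta,\pi-\delta]$ be the directions of $c$ and $c'$. Let $C$ be the cone of vectors with directions in $[-\delta,\theta]$.

**Lemma 4.1.** *We have $\psi<\psi'$, so $C$ has opening $\theta+\delta<\pi$. The vectors $s$, $b'-m$ and $v$ lie in the interior of $C$, and $|v|\ge2R\sin\frac\delta2$. Also $m\notin Q'$, and $b'$ lies strictly to the right of the directed line of $c$.*

*Proof.* Follow $P$ from $m$ to $m'$, go to $y$, and return to $m$. This simple counterclockwise polygon has turn $\pi+\psi-\psi'$ at $y$, so $\psi<\psi'$.

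Each of $s$ and $b'-m$ is a sum of positive multiples of $u(0)$ and $u(\tau)$, plus possibly a short edge. By (L), the heading of the short edge lies in $[-\delta,\theta]$. Since $0<\theta$ and $\tau>-\delta$, both sums are interior to $C$. The vector $u(\tau/2)$ bisects $C$, so (1) gives the claims about $v$.

The side of $Q'$ ending at $b'$ has heading $-\delta$, and $m$ is strictly to its right. Hence $m\notin Q'$. Finally, $(-\delta,\theta)\subset(\psi-\pi,\psi)$, which places $b'$ to the right of $c$. ∎

Let $\mu\in(-\delta,\theta)$ be the direction of $v$, and let $\beta\in(\psi',\psi+\pi)$ be the direction of $z'-z$. Let $\delta_0\in[0,\theta)$ be the remainder of $\delta$ modulo $\theta$. Define
$$\kappa=R\cos(\tfrac\theta2-\delta_0)-r=2R\sin\tfrac{\delta_0}2\sin\tfrac{\theta-\delta_0}2,\qquad \omega=\arcsin\frac{\kappa}{|v|}.$$
By Lemma 4.1, $0\le\omega\le(\theta-\delta_0)/2$.

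Suppose $z\notin Q'$. Then $c\cap Q'$ is a chord $y_0y_1$ of $Q'$, with $y_0$ nearer to $m$. Choose a side of $Q'$ through $y_1$ that has $z$ strictly outside its line, and call it the *exit side*. Take its heading $\alpha$ in $(\psi,\psi+\pi)$.

**Lemma 4.2.** *If $z\notin Q'$, then $\alpha<\beta$, $\ \alpha>\pi-\delta$, and $\alpha>\pi+\mu-\omega$.*

*Proof.* Since $z'\in Q'$, we have $\langle z'-z,\nu(\alpha)\rangle<0$. As $|\alpha-\beta|<\pi$, this gives $\alpha<\beta$.

Since $\alpha\equiv-\delta_0\pmod\theta$ and $z\in Q$, we have $\langle z-o,\nu(\alpha)\rangle\le r+\kappa$. On the other hand, $\langle z-o',\nu(\alpha)\rangle>r$. Therefore
$$|v|\sin(\alpha-\mu)=\langle v,\nu(\alpha)\rangle<\kappa.\tag{2}$$
Recall that $\alpha>\psi\ge\theta$. If $\alpha\le\pi-\delta$, then $\langle s,\nu(\alpha)\rangle\ge0$ and $\sin(\alpha-\frac\tau2)\ge\sin\frac{\theta+\delta}2$. Then (1) gives $\langle v,\nu(\alpha)\rangle\ge2R\sin\frac\delta2\sin\frac{\theta+\delta}2\ge\kappa$, contradicting (2).

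Finally, $\alpha>\theta$ implies $\alpha\ge2\theta-\delta_0$, so $\alpha-\mu>\theta-\delta_0>\omega$. By (2), $\sin(\alpha-\mu)<\sin\omega$. Hence $\alpha-\mu>\pi-\omega$. ∎

### 4.2 Each blocker misses the other disk

**Lemma 4.3.** *If $n$ is even or $n\ge9$, then $z\notin Q'$ and $z'\notin Q$.*

*Proof.* If $z\in Q'$ and $z'\in Q$, the choice of the blockers gives $|mz'|+|m'z|\ge|mz|+|m'z'|$. For crossing segments this contradicts the triangle inequality. By mirror symmetry, it remains to show that $z\notin Q'$ implies $z'\notin Q$.

The case where $n$ is odd, $\psi=\pi/2$ and $|c|>w$ is treated in Appendix A. In every other case $|c|\le\rho(\psi_0)$, where $\psi_0=\min(\psi,\pi-\psi)$. Thus $|y_0y_1|<\rho(\psi_0)\le w$.

The sides of $Q'$ with headings in $(\psi-\pi,\psi)$ form a chain that crosses the line of $c$ from left to right at $y_0$. The chain includes the side with heading $-\delta$, whose endpoint $b'$ is to the right of $c$. So $y_0$ lies on a side with heading $\alpha_0\in(\psi-\pi,-\delta]$.

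The chord leaves this side at the angle $\psi-\alpha_0\ge\psi_0$. By Lemma 2.1 the angle must exceed $\pi-\psi_0\ge\pi/2$. Hence the perpendicular chord from $y_0$ goes to the right of $c$. Since $z'$ is to the left of $c$, Lemma 2.2 gives $|y_0z'|\le|y_0y_1|$. Consequently
$$g(z')\le|my_0|+|y_0y_1|<g(z).$$
By the choice of $z$, it follows that $z'\notin Q$. ∎

### 4.3 The only way to cross

**Lemma 4.4.** *For even $n$ there are no crossed pairs. For odd $n\ge9$, a crossed pair has $0<\delta<\theta/2$. Moreover, $c$ exits $Q'$ through the side opposite to $b'$, and $c'$ exits $Q$ through the side opposite to $b$.*

*Proof.* By Lemma 4.3, both exit sides exist. Let $\alpha'\in(\psi',\psi'+\pi)$ be the heading of the side through which $c'$ exits $Q$. Mirror symmetry replaces $\alpha,\beta,\mu$ by $2\pi+\tau-\alpha'$, $2\pi+\tau-\beta$, $\tau-\mu$. So Lemma 4.2 also gives
$$\alpha'>\beta,\qquad\alpha'<\pi+\theta,\qquad\alpha'<\pi+\mu+\omega.$$
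Thus $0<\alpha'-\alpha<2\omega\le\theta$. Since $\alpha'-\alpha\equiv\delta_0\pmod\theta$, we obtain $\alpha'-\alpha=\delta_0>0$ and $\sin\frac{\delta_0}2<\kappa/|v|$. Therefore
$$2R\sin\tfrac\delta2\le|v|<2R\sin\tfrac{\theta-\delta_0}2 .$$
This gives $\delta<\theta-\delta_0$, that is, $\delta=\delta_0<\theta/2$.

Now $\alpha'=\alpha+\delta$ is a multiple of $\theta$ in the open interval $(\pi,\pi+\theta)$. For even $n$ there is no such multiple. For odd $n$ it is $\pi+\theta/2$, which identifies both exit sides. ∎

For odd $n$, then, the two blockers lie near the two apexes. Between them the loop could leave through a narrow passage and return much later. The next lemma, proved in Appendix B, says that a bound on right turns leaves no room for such a passage when $n\ge9$.

**Lemma 4.5.** *Let $n\ge9$ be odd, let $P$ be curvature-constrained, and let $e,e'$ be crossed.*

1. *The arc of $P$ from $z$ to $z'$ contains no entire full edge.*
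2. *If $z$ is interior to a full edge, then at $z$ the loop moves strictly towards the line of $e$. If $z'$ is interior to a full edge, then at $z'$ the loop moves strictly away from the line of $e'$.*

## 5 Enclosing a discrete circle

### 5.1 Loops that enclose one

Let $P$ have $N$ full edges. Its total turn $2\pi$ is at most $N\theta$, so $N\ge n$. Split $P$ into $2N$ *cells*: the open full edges, and the vertices or closed short edges that separate them.

For a blocked base $e$, let $\Lambda(e)$ be the number of steps forward from the cell of $e$ to the cell of its blocker. By Lemma 3.2, $3\le\Lambda(e)\le2N-3$. For blocked bases on consecutive full edges,
$$\Lambda(e')=\Lambda(e)-2+j,\tag{3}$$
where $j$ is the signed number of steps from the cell of $z$ to that of $z'$, along the arc complementary to the link. If the pair is not crossed, then $j\le0$.

**Theorem 5.1.** *Let $n$ be even. Every left-constrained loop has two full edges along which an enclosed discrete disk can slide from end to end, keeping one side on the edge.*

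*Proof.* Fix $\ell'<\ell$ and use it as the unit of length. Suppose that at most one full edge has all its bases free. Then we can choose blocked bases on $N-1$ consecutive full edges. By Lemma 4.4 and (3), the last of them has $\Lambda\le2N-3-2(N-2)=1$, a contradiction.

So two full edges have all their length-$\ell'$ bases free. The same two edges work for a sequence of values $\ell'\to\ell$. The region bounded by the loop is closed, so the theorem follows. ∎

**Theorem 5.2.** *Let $n\ge9$ be odd. Every curvature-constrained loop encloses a discrete disk that has a side on the loop.*

*Proof.* As before, it suffices to find a free base for each $\ell'<\ell$. Choose a base on every full edge, and suppose that all are blocked.

By Lemma 4.5(1), we always have $j\le2$ in (3). Equality requires a crossed pair with both blockers interior to full edges. Summing (3) around the loop shows that equality holds for every pair.

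Each base $e$ is now the first member of one crossed pair and the second member of another. By Lemma 4.5(2), at the blocker of $e$ the loop moves both strictly towards and strictly away from the line of $e$. This is a contradiction. ∎

### 5.2 Loops that do not

**Theorem 5.3.** *For every odd $n\ge5$ there is a left-constrained loop that encloses no discrete circle. For $n=5$ and $n=7$ the loop can be chosen curvature-constrained.*

*Proof.* The loop consists of two slightly opened discrete circles joined by a thin corridor. Take $\ell=1$. Let $Q_0$ be the discrete disk that is symmetric about the vertical axis and has its lowest vertex at the origin. Its top side is horizontal, at height $h$.

*Construction.* Take the boundary chain of $Q_0$ from the origin to the upper right vertex. Rotate it clockwise about the origin through a small angle $\varepsilon>0$. It now ends at $B=D\,u(\frac\pi2-\frac\theta4-\varepsilon)$. Append, in order:

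- an edge of length $1/100$ with heading $\pi-\theta/5$;
- a unit edge with heading $119^\circ$;
- a vertical segment of length $1/2$, going up.

Reflect this path in the horizontal line through its end, and reflect the result in the vertical axis. The right half is monotone in height. It meets the axis only at its ends, because $\frac12-\frac1{100}-\cos61^\circ>0$. So we obtain a loop $P_\varepsilon$, and likewise a loop $P_0$ for $\varepsilon=0$.

The left turns of $P_\varepsilon$ are $\theta-2\varepsilon$, $\theta$ and $4\theta/5+\varepsilon$. Each short edge lies between unit edges and has turns of opposite signs at its ends. Hence $P_\varepsilon$ is left-constrained. Its right turns have sizes $29^\circ$ and $61^\circ-\theta/5$. Both are less than $\theta$ for $n=5$ and $n=7$; for $n=7$, we have $61^\circ-\theta/5<50.8^\circ<\theta$.

*The loop $P_0$ encloses only $Q_0$ and its reflection.* Between these two disks, the horizontal sections of the region have length at most $1<2r$. So, up to reflection, the center of an enclosed disk lies in $Q_0$. It is at distance at least $r$ from the $n-1$ sides of $Q_0$ that belong to $P_0$.

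Divide $Q_0$ into $2n$ triangles, each spanned by the center, a vertex and an adjacent side midpoint. In each triangle, consider the distance to a side of $Q_0$ that belongs to $P_0$ and contains that vertex. This convex function is $r$ at the center, 0 at the vertex, and at most $\frac12<r$ at the midpoint. So the enclosed disk is concentric with $Q_0$. The interior of any other concentric disk meets every side of $Q_0$, so the enclosed disk is $Q_0$.

*For small $\varepsilon>0$, the loop $P_\varepsilon$ encloses no disk.* Otherwise, by compactness and symmetry, there are enclosed disks tending to $Q_0$ along a sequence $\varepsilon\to0$. Each is $Q_0$ rotated about the origin through an angle $\zeta\to0$ and translated by $q\to0$. By left-right symmetry, assume $\zeta\ge0$.

The upper right vertex $q+D\,u(\frac\pi2-\frac\theta4+\zeta)$ of the disk is close to the convex vertex $B$. So it lies on the inner side of the short edge at $B$, whose outer normal is $\nu_0=u(\frac\pi2-\frac\theta5)$. This gives
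$$\langle q,\nu_0\rangle\le D\cos(\tfrac\theta{20}+\varepsilon)-D\cos(\tfrac\theta{20}-\zeta)<0 .$$
But the vertex $q$ lies in the corner of $P_\varepsilon$ at the origin. The directions of that corner fill $[\frac\theta2-\varepsilon,\pi-\frac\theta2+\varepsilon]$, and all make acute angles with $\nu_0$. So $\langle q,\nu_0\rangle\ge0$, a contradiction. ∎

### 5.3 The classification

Theorems 5.1–5.3 together give our main result.

**Theorem 5.4.** *Let $n\ge4$. Every curvature-constrained loop encloses a discrete circle if and only if $n\notin\{5,7\}$. Every left-constrained loop encloses a discrete circle if and only if $n$ is even.*

For loops without short edges, the positive part reads as follows.

**Corollary 5.5.** *Let $n\ge4$. Suppose that a simple polygon has all sides of length at least 1 and all interior angles at least $\pi-2\pi/n$. If $n$ is even, it contains a regular $n$-gon with side 1. The same holds for odd $n\ge9$ if all interior angles are also at most $\pi+2\pi/n$.*

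## 6 Smooth curvature-constrained loops

We now recover the classical theorem.

**Theorem 6.1** ([7], see also [2]). *A simple closed $C^1$ curve whose heading is a 1-Lipschitz function of arclength encloses a unit circle.*

*Proof.* Let the curve have length $L$, and let $n$ be large and even. Inscribe a polygon whose vertices are spaced by arclength $t=L/\lceil L/\theta\rceil\le\theta$. It is simple for large $n$, since the curve is an embedded $C^1$ curve.

The chord of an arc of length $t<\pi$ has length at least $2\sin\frac t2$, and makes angles at most $t/2$ with the tangents at its ends [5, Lemmas 6.1 and 6.2]. So the polygon is curvature-constrained with $\ell=2\sin\frac t2$. By Theorem 5.1 it encloses a round disk of radius $\sin\frac t2\cot\frac\theta2$, which tends to 1.

Pass to a subsequence along which the centers converge. The polygons converge uniformly to the curve, so points outside the curve are eventually outside the polygons. Hence the limiting unit disk is enclosed. ∎

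## 7 Conclusion

The model of [5] satisfies an exact Pestov–Ionin theorem for all but two turn bounds. We leave two questions open. First, our counterexamples use short edges, and we do not know whether the first statement of Corollary 5.5 holds for odd $n$. Second, for $n=5$ and $n=7$ we have not determined the largest side length of a regular $n$-gon that every curvature-constrained loop encloses.

## Appendix

### A. The remaining case of Lemma 4.3

Here $n\ge9$ is odd, $\psi=\pi/2$, $g(z)>w$ and $z\notin Q'$. Suppose that $z'\in Q$.

Then $g(z')\ge g(z)>w$, so $z'$ is vertically above $e$ and at least as high as $z$. Thus $\beta\le\pi$, and Lemma 4.2 gives $\pi/2<\alpha<\pi$. The number $\alpha+\delta$ is a multiple of $\theta$ exceeding $\pi$, so it is at least $\pi+\theta/2$. Hence $\eta:=\delta-\theta/2>0$. By Lemma 4.1, $\delta<\pi/2$, so the horizontal component $s_x$ of $s$ is positive.

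Write $y_1=o'+r\nu(\alpha)+t\,u(\alpha)$ with $|t|\le\frac12$. The normal $\nu(\alpha)$ has positive horizontal component, and $y_1$ is not to the right of $b$. Therefore
$$R\sin\eta+s_x=(o'-b)_x<\tfrac12=R\sin\tfrac\theta2 .$$
It follows that $\eta<\theta/2$ and $s_x<\frac12$. So $\delta<\theta$, which gives $\alpha+\delta=\pi+\theta/2$. As $\theta\le40^\circ$, it also gives
$$|s|\le\frac{s_x}{\cos\theta}<\frac1{2\cos\theta}<\cos\tfrac\theta4 .$$

The exit side has heading $\pi-\eta$ and ends at the apex $A'$ of $Q'$ over $e'$. This point is obtained from the apex $A$ of $Q$ by a clockwise rotation through $\eta$ about $b$, followed by $s$. Thus
$$A'-A=2D\sin\tfrac\eta2\;u(\tfrac\theta4-\tfrac\eta2)+s .$$
Let $\nu_0=u(\frac\pi2-\frac\theta2)$ be the outer normal of the side of $Q$ ending at $A$. Using $s\in C$ and $D\sin\frac\theta2=\cos\frac\theta4$, we get
$$\langle A'-A,\nu_0\rangle\ \ge\ 2D\sin\tfrac\eta2\sin(\tfrac{3\theta}4-\tfrac\eta2)-|s|\sin\eta\ \ge\ (\cos\tfrac\theta4-|s|)\sin\eta\ >\ 0 .$$
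The vector $y_1-A'$ is a non-negative multiple of $u(-\eta)$, and $\langle u(-\eta),\nu_0\rangle=\sin(\frac\theta2-\eta)>0$. So $y_1\notin Q$, although $y_1\in c\subset Q$. This is a contradiction. ∎

### B. Proof of Lemma 4.5

We trap the arc from $z$ to $z'$ in an equilateral triangle with side less than 1.

Rotate the plane so that $e$ has heading $-\tau/2$ and $e'$ has heading $\tau/2$. By Lemma 4.4, $0<\delta<\theta/2<\tau<\theta\le40^\circ$. The direction of $s$ is now within $(\theta+\delta)/2<\pi/3$ of heading 0.

Let $f$ be the side of $Q$ opposite to $b$. It starts at the apex $A$ of $Q$ and has heading $\pi+\delta/2$. Let $f'$ be the side of $Q'$ opposite to $b'$. It ends at the apex $A'$ of $Q'$ and has heading $\pi-\delta/2$. By Lemma 4.4, $z$ is strictly above the line of $f'$, and $z'$ is strictly above the line of $f$. Let $X$ be the intersection of these two lines.

**The triangle.** The apex $A$ is the extreme point of $Q$ in the direction of the outer normal of $f'$. So $A$, like $z$, is strictly above the line of $f'$. Together with the mirror statement, this gives
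$$A=X+p\,u(\delta/2),\qquad A'=X-p'\,u(-\delta/2),\qquad p,p'>0 .$$
The parallel to $e$ through $A$ meets the line of $f'$ at a point $Y$. Define $Y'$ symmetrically. By the law of sines,
$$Y=X+Kp\,u(-\delta/2),\qquad Y'=X-Kp'\,u(\delta/2),\qquad K=\frac{\sin(\theta/2)}{\sin(\theta/2-\delta)} .$$
The disk $Q$ lies on or below the lines $XA$ and $AY$. So $z$ belongs to the triangle $T=XAY$, and likewise $z'$ belongs to $T'=XA'Y'$. These triangles meet only at $X$.

The vertices $b,b'$ lie at distance $h$ from the midpoints of $f,f'$, along the inner normals. Subtracting their positions gives
$$s_x=(1-p-p')\cos\tfrac\delta2-2h\sin\tfrac\delta2,\qquad s_y=(p'-p)\sin\tfrac\delta2 .$$
Since $|s_y|\le\sqrt3\,s_x$ and $2h=\cot\frac\theta4$, we obtain
$$K\Big((p+p')\cos\tfrac\delta2+\tfrac{|p-p'|}{\sqrt3}\sin\tfrac\delta2\Big)\le K\,\frac{\sin(\theta/4-\delta/2)}{\sin(\theta/4)}=\frac{\cos(\theta/4)}{\cos(\theta/4-\delta/2)}<1 .\tag{4}$$

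Let $\Delta$ be the upward-pointing equilateral triangle whose right side passes through $Y$, whose left side passes through $Y'$, and whose horizontal bottom side passes through the lower of these two points. Its side length is the left-hand side of (4). So **no full edge fits in $\Delta$**.

Let $Z$ be the top vertex of $\Delta$, and let $\Omega\subset\Delta$ be the quadrilateral $Y'XYZ$. It contains $T$ and $T'$. Since $|A'Y|,|AY'|<1$, we have $XY\subset f'$ and $XY'\subset f$.

**The loop avoids $XY$ and $XY'$.** Let $x\in XY$, and let $m_x$ be the point of $e'$ nearest to $x$. The apex $A'$ projects to the midpoint of $e'$, and $x$ projects beyond it. So $m_x$ is either the foot of the perpendicular from $x$ or the endpoint $a'$. We claim that
$$\langle m_x-x,u(-\delta/2)\rangle>0\qquad\text{and}\qquad\langle m_X-X,u(\delta/2)\rangle>0 .$$
For a foot, both follow from $\tau>\delta$. For the endpoint, they follow from $\langle a'-b',u(\pm\delta/2)\rangle>\frac12$ together with
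$$\langle b'-x,u(-\delta/2)\rangle\ge-\tfrac12,\qquad\langle b'-X,u(\delta/2)\rangle\ge\langle b-X,u(\delta/2)\rangle\ge-\tfrac12 .$$
These bounds hold because $b'$ and $b$ project to the midpoints of $f'$ and $f$.

The first inequality of the claim shows that $g'$ decreases from $X$ to $Y$. The vector $X-z'$ is a non-zero, non-negative combination of $u(\delta/2)$ and $u(-\delta/2)$. So the claim and the convexity of $g'$ give $g'(z')>g'(X)$. By the choice of $z'$, the loop avoids $XY$. By symmetry it avoids $XY'$.

**Arriving at $z$.** Let $\xi=\psi-\tau/2$ be the direction of $c$ in the present coordinates. Since $|zA|<1$ and $h>2$, the strut deviates from the normal of $e$ by less than $\pi/4$. Thus
$$\theta-\tau/2\le\xi<3\pi/4-\tau/2 .\tag{5}$$
The exit point $y_1$ lies on $XY$. It differs from $X$, since otherwise $c$ would continue above the line of $f$.

Let $E$ be the edge by which the loop arrives at $z$. Let $\gamma$ and $\gamma^+$ be the headings just before and just after $z$. The strut lies inside the loop, so we can choose these headings with $\gamma>\xi$ and $\gamma^+<\xi+\pi$. Call an edge *steep* if its heading is at most $\pi-\tau/2$.

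Let $E_0$ be the last full edge strictly before $E$. We claim that the edges from $E_0$ to $E$ are not all steep. By (L) and (5), their headings exceed $-\tau/2$. So walking backwards along a steep one does not increase the height over $e$.

Consider the triangle in $T$ bounded by $c$, by $XY$, and by the parallel to $e$ through $z$. If $E$ is steep, the backward walk from $z$ enters this triangle. It cannot cross $c$ or $XY$, so it stays in the triangle as long as the edges are steep. Since $E_0$ does not fit there, the claim follows. We have also shown that **if $E$ is steep, it starts in $T$**.

**Leaving $z$.** Let $F$ be the last non-steep edge from $E_0$ to $E$, and let $G$ be the first full edge strictly after $F$. Either $G$ comes after $E$, or $G=E$, in which case it is steep and starts in $T$. In both cases, the subpath $\Gamma$ from $z$ to the end of $G$ is not contained in $\Delta$.

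The edges from $F$ to $G$ lie in one link. By (L), all headings on $\Gamma$ exceed
$$\pi-\tau/2-\theta>\pi-3\theta/2\ge2\pi/3 .$$
This is the decisive use of $n\ge9$.

The headings are also less than $5\pi/3$. Otherwise, by (L), they would all lie in $[5\pi/3-\theta,\ \xi+\pi+\theta)$. By (5), this interval is contained in $(\pi+\delta/2,\ 2\pi-\tau/2)$. Then $\Gamma$ would stay below the lines $XA$ and $AY$. It avoids $XY$, so it would stay in $T$, which is impossible.

With headings in $(2\pi/3,5\pi/3)$, the path $\Gamma$ moves away from the line $YZ$. It avoids $XY$ and $XY'$, and it must leave $\Omega$. So it runs inside $\Omega$ from $z$ to a point $q$ interior to the side $Y'Z$. Symmetrically, the loop traced backwards from $z'$ runs inside $\Omega$ to a point $q'$ interior to $YZ$. Likewise, $c'$ exits $Q$ at a point $y_1'\ne X$ of $XY'$.

**Proof of 1.** The points $y_1',y_1,q',q$ occur in this order on the boundary of $\Omega$. Hence the path $y_1\to z\to q$ meets the path $y_1'\to z'\to q'$.

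The segments $y_1z$ and $y_1'z'$ are disjoint, and they meet the loop only at $z$ and $z'$. So the arc of $P$ from $z$ to $q$ meets the arc from $q'$ to $z'$. It follows that the whole arc from $z$ to $z'$ lies in $\Omega$. Therefore it contains no full edge.

**Proof of 2.** Let $z$ be interior to the full edge $E$, and suppose that $E$ is steep. Then $E$ starts in $T$. The arc from $z$ to $z'$ lies in $\Omega$ and $E$ does not, so $z'$ lies on $E$ after $z$. Thus $E$ has the direction of $z'-z$.

By the inequalities $\alpha<\beta<\alpha'$ of Section 4, this direction lies in $(\pi-\delta/2,\pi+\delta/2)$. Since $\delta<\tau$, that contradicts $\xi<\gamma\le\pi-\tau/2$.

Hence $\pi-\tau/2<\gamma=\gamma^+<\xi+\pi<2\pi-\tau/2$, which means that $E$ moves strictly towards the line of $e$. The statement about $z'$ follows by mirror symmetry. ∎
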